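\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=false]{hyperref}
\usepackage{parskip}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newcommand{\m}{\mathbf{m}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Rd}{\mathbb{R}^{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{mainresult}{Main Result}

\title[A Short Proof of the Noising-Denoising Approximation]{A Short Proof of the Noising-Denoising Approximation to Large Temperature Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mulcahy proved that the Schr\"odinger bridge over a long time interval $[0,T]$ is within $O(e^{-\lambda_1T})$, in symmetric relative entropy, of an explicit noising-denoising process. Here $\lambda_1$ is the spectral gap of the reference diffusion. In this note we give a short proof that treats the Ornstein-Uhlenbeck and compact manifold cases together. It bounds the log-likelihood ratio of the two processes pointwise and then squares the bound. The transport map in the construction need not be optimal or regular, and the marginal densities need not be bounded. For the optimal map we also find the exact leading constant.
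\end{abstract}
\maketitle

\section{Introduction}
A diffusion model \cite{HJA20,SSK21} works in two stages. In the \textbf{noising} stage, data are carried close to equilibrium by an ergodic diffusion, usually the Ornstein-Uhlenbeck process
\begin{equation}\label{eq:OU}\tag{OU}
dX_t=-\tfrac12X_t\,dt+dB_t .
\end{equation}
In the \textbf{denoising} stage, the diffusion is run backward to produce new samples. Mulcahy \cite{Mul26} showed that a Schr\"odinger bridge over a long time interval does nearly the same thing: it noises its initial marginal during the first half of the interval and denoises toward its terminal marginal during the second. The purpose of this note is to give a short proof of that theorem. We describe it first on $\Rd$ and turn to manifolds in Section \ref{sec:prelim}.

Let $\m=N(0,\mathrm I_d)$. Write $(R_t,t\ge0)$ for the semigroup of \eqref{eq:OU}, $r_t$ for its transition density with respect to $\m$, and $R^T$ for the law of the stationary process on $[0,T]$. The horizon $T$ is called the \textbf{temperature}. Given probability measures $\mu=\rho\m$ and $\nu=\sigma\m$, let $\Pi(\mu,\nu)$ be the set of laws of continuous paths $(x_t,t\in[0,T])$ with $x_0\sim\mu$ and $x_T\sim\nu$. With $H$ denoting relative entropy, the \textbf{Schr\"odinger bridge} is
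\begin{equation}\label{eq:P}
P^T:=\operatorname*{argmin}_{P\in\Pi(\mu,\nu)}H(P|R^T).
\end{equation}

\textbf{Mulcahy's construction.} Noising $\mu$ for time $t$ produces the law $R_t^*\mu=(R_t\rho)\m$. Let $\Phi=\Phi_{T/2}$ be a measurable map with
\begin{equation}\label{eq:push}
\Phi_\#R_{T/2}^*\mu=R_{T/2}^*\nu .
\end{equation}
Sample $x_0\sim\mu$ and noise it until time $T/2$. Obtain $x_T$ by denoising $\Phi(x_{T/2})$ back to $\nu$, and join $x_{T/2}$ to $x_T$ by a bridge of the reference process. The resulting law $Q^T\in\Pi(\mu,\nu)$ is given by
\begin{equation}\label{eq:Q}
\frac{dQ^T}{dR^T}:=\frac{\rho(x_0)\,\sigma(x_T)}{R_{T/2}\sigma(\Phi(x_{T/2}))}\cdot\frac{r_{T/2}(\Phi(x_{T/2}),x_T)}{r_{T/2}(x_{T/2},x_T)} .
\end{equation}

\begin{mainresult}[Informal Statement of Theorems \ref{thm:ou} and \ref{thm:compact}]\label{main}
Let $\mu,\nu$ have compact support and finite relative entropy with respect to $\m$. For any choice of maps satisfying \eqref{eq:push},
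\[
\limsup_{T\to+\infty}\,e^{T/2}\left(H(Q^T|P^T)+H(P^T|Q^T)\right)<+\infty .
\]
On a compact manifold the same holds with $e^{\lambda_1T}$ in place of $e^{T/2}$, where $\lambda_1$ is the spectral gap.
\end{mainresult}

The main result of \cite{Mul26} (Theorems 2 and 3 there) is the case in which $\rho,\sigma$ are bounded and $\Phi$ is the quadratic cost optimal transport map.

\subsection{The Two Proofs Compared}
Put $\ell=\log(dP^T/dQ^T)$ and $\varepsilon=e^{-\lambda_1T/2}$, where $\lambda_1=1/2$ for \eqref{eq:OU}. The claim is that $\E_{P^T}[\ell]-\E_{Q^T}[\ell]=O(\varepsilon^2)$.

The proof in \cite{Mul26}, the only earlier one we know, estimates this difference term by term, and so must find two factors of $\varepsilon$ in each term. They come from a $\chi^2$ estimate at the midpoint of the bridge, gradient bounds for the semigroup and its kernel, and the Wasserstein decay of the heat flow, which is where the optimality of $\Phi$ enters. On $\Rd$ the proof also needs a uniform Lipschitz bound on $\Phi$, obtained from the creation of log-concavity along \eqref{eq:OU} and Caffarelli's contraction theorem.

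We start instead from the elementary inequality
\[
\E_{P^T}[\ell]-\E_{Q^T}[\ell]\le \E_{P^T}[\ell^2]+\E_{Q^T}[\ell^2].
\]
Now one factor of $\varepsilon$ is enough, and every term of $\ell$ has one because $r_{T/2}$ is close to $1$. On $\Rd$ the bound carries a quadratic weight at the points $x_{T/2}$ and $\Phi(x_{T/2})$. Integrating this weight requires only the laws of the two points, so \eqref{eq:push} is all we need to know about $\Phi$. None of the tools in the previous paragraph is used.

\subsection{Related Works}
Schr\"odinger bridges are used for generative modeling in \cite{DTHD21}, among many other works; see \cite[Section 1.1]{Mul26} for an overview. Diffusion approximations in the opposite regime of small temperature are developed in \cite{AHMP25,MP26}.

\textbf{Large Temperature Limits.} Under a positive curvature condition, Conforti and Tamanini \cite{CT21} found the sharp exponential rate at which $H(P^T|R^T)$ approaches $H(\mu|\m)+H(\nu|\m)$. Clerc, Conforti and Gentil \cite{CCG23} compared the time marginals of $P^T$ with the flow $R_t^*\mu$. Their work motivated the process-level approximation \eqref{eq:Q}, which is due, along with its rate, to \cite{Mul26}.

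\textbf{Origin of the Ingredients.} The devices we combine are classical. Bounding relative entropy by the second moment of the log-likelihood ratio is familiar in statistics; see Barron and Sheu \cite[Lemma 1]{BS91}. Inserting kernel bounds into the Schr\"odinger system, as we do in Proposition \ref{prop:bridge}, is the usual way to bound its solutions; see \cite[Proposition 2.1(ii)]{GT21} and \cite{RS22}. Mulcahy does this too in the compact case \cite[Section 6.2]{Mul26}, using the uniform convergence of $r_t$ to $1$. Our contribution is the observation that these devices suffice for the whole theorem.

\subsection{Outline of Paper}
Section \ref{sec:prelim} lists the standard facts we use. The theorems are stated in Section \ref{sec:ou} for $\Rd$ and in Section \ref{sec:compact} for compact manifolds. Section \ref{sec:constant} adds the exact leading constant. The proofs are in the Appendix, where Sections \ref{app:prelim} and \ref{app:main} contain the entire proof of Main Result \ref{main}.

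\subsection{AI Disclosure}
This note, including its proofs, was written by the AI system Claude.

\section{Preliminaries}\label{sec:prelim}

\subsection{Diffusions on Manifolds}
We work in the two settings of \cite{Mul26}.
\begin{enumerate}
\item $M=\Rd$, the reference process is \eqref{eq:OU}, and $\m=N(0,\mathrm I_d)$.
\item $(M,g)$ is a smooth, compact, connected Riemannian manifold without boundary. The reference process has generator $\frac12\Delta_g-\frac12\langle\nabla U,\nabla\,\cdot\,\rangle$, where $U\in C^2(M)$ and $\m=e^{-U}\mathrm{vol}$ is a probability measure.
\end{enumerate}
The notation $R_t,r_t,R^T$ and the definitions \eqref{eq:P}--\eqref{eq:Q} apply to both. In each case $r_t$ is symmetric, continuous and strictly positive for $t>0$ (see \cite{Gri09}, and \cite{SC92} for nonsmooth weights). In setting (1) it is given by Mehler's formula: with $s=e^{-t/2}$,
\begin{equation}\label{eq:mehler}
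\log r_t(y,z)+\frac d2\log(1-s^2)
=\frac{2s\langle y,z\rangle-s^2(|y|^2+|z|^2)}{2(1-s^2)}
=\frac{|z|^2}{2}-\frac{|z-sy|^2}{2(1-s^2)} .
\end{equation}

\subsection{Schr\"odinger Bridge}
The following is in force throughout. It is \cite[Assumption 1]{Mul26} without the requirement that the densities be bounded.

\begin{assumption}\label{ass}
The probability measures $\mu=\rho\m$ and $\nu=\sigma\m$ are concentrated on a compact set $K\subset M$, and $H(\mu|\m)$ and $H(\nu|\m)$ are finite. When $M$ is compact we take $K=M$.
\end{assumption}

The only fact about Schr\"odinger bridges that we quote is their product form \cite[Proposition 2.1(i)]{GT21}. Let $\mathsf R$ be a probability measure on $M^2$ that is equivalent to $\m\otimes\m$ and has both marginals equal to $\m$. If $H(\mu\otimes\nu|\mathsf R)<+\infty$, then $H(\cdot|\mathsf R)$ has a unique minimizer among couplings of $\mu$ and $\nu$, and its density with respect to $\mathsf R$ is $a(x)b(z)$ for some Borel functions $a,b:M\to[0,+\infty)$.

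This applies to $\mathsf R=r_T\,\m\otimes\m$, since $\log r_T$ is bounded on $K\times K$. The solution of \eqref{eq:P} is the mixture of the bridges of $R^T$ over this optimal coupling \cite[Proposition 2.3]{Leo14}. Therefore
\begin{equation}\label{eq:system}
\frac{dP^T}{dR^T}=a(x_0)\,b(x_T),\qquad \rho=a\,R_Tb,\qquad \sigma=b\,R_Ta ,
\end{equation}
where the last two identities are the marginal constraints and hold $\m$-a.e.

\subsection{Optimal Transport}
Maps satisfying \eqref{eq:push} exist. One of them is the \textbf{optimal map} \cite{Bre91,McC01}, whose mean squared displacement equals the squared Wasserstein distance $\mathbb W_2^2(R_{T/2}^*\mu,R_{T/2}^*\nu)$. Optimality matters only in Theorem \ref{thm:constant}.

\subsection{Spectral Analysis}
In both settings the negative of the generator has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ tending to infinity, with continuous eigenfunctions $\psi_0=1,\psi_1,\dots$ forming an orthonormal basis of $L^2(\m)$; see \cite{BGL14,Gri09}. In particular,
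\begin{equation}\label{eq:gap}
\|R_tf\|_{L^2(\m)}\le e^{-\lambda_1t}\|f\|_{L^2(\m)}\qquad\text{whenever }\int f\,d\m=0 .
\end{equation}
For \eqref{eq:OU}, $\lambda_1=1/2$ and the corresponding eigenfunctions are the $d$ coordinate functions.

\section{Diffusion Approximation: Euclidean Space}\label{sec:ou}
The first theorem contains \cite[Theorem 2]{Mul26}.

\begin{theorem}\label{thm:ou}
In setting (1), there are constants $C,T_0$, depending only on $d$ and $K$, with the following property. For all $\mu,\nu$ satisfying Assumption \ref{ass}, all $T\ge T_0$ and every measurable $\Phi$ satisfying \eqref{eq:push},
\[
H(Q^T|P^T)+H(P^T|Q^T)\le Ce^{-T/2}.
\]
\end{theorem}

In \cite[Section 3]{Mul26}, the Lipschitz regularity of $\Phi$ is singled out as an obstacle to treating other reference processes on $\Rd$. Our proof avoids that obstacle, since the only estimates it needs on the reference process are those of Proposition \ref{prop:kernel} below. We do not pursue these estimates for other processes here.

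\section{Diffusion Approximation: Compact Manifolds}\label{sec:compact}
The second theorem contains \cite[Theorem 3]{Mul26}, and has the same proof as the first.

\begin{theorem}\label{thm:compact}
In setting (2), there are constants $C,T_0$, depending only on $(M,g,U)$, with the following property. For all $\mu,\nu$ satisfying Assumption \ref{ass}, all $T\ge T_0$ and every measurable $\Phi$ satisfying \eqref{eq:push},
\[
H(Q^T|P^T)+H(P^T|Q^T)\le Ce^{-\lambda_1T}.
\]
\end{theorem}

In this setting the proof also gives the almost sure bound $|\log(dP^T/dQ^T)|\le Ce^{-\lambda_1T/2}$.

\section{The Leading Constant}\label{sec:constant}
Mulcahy showed that the rate is sharp by computing the rescaled limit when $M$ is compact and $\mu=\nu$ \cite[Theorem 4]{Mul26}. Keeping the first order term of the log-likelihood ratio gives this limit in general. The result is a supplement, and Main Result \ref{main} does not depend on it.

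\begin{theorem}\label{thm:constant}
In either setting, let $\mu,\nu$ satisfy Assumption \ref{ass} and let $\Phi$ be the optimal map. Then
\[
\lim_{T\to+\infty}e^{\lambda_1T}\left(H(Q^T|P^T)+H(P^T|Q^T)\right)=\sum_{i:\,\lambda_i=\lambda_1}\left(\int\psi_i\,d\nu\right)^2 .
\]
\end{theorem}

The limit does not depend on $\mu$. For \eqref{eq:OU} it is the squared norm of the mean of $\nu$, so the rate in Theorem \ref{thm:ou} is sharp as well.

\section{Appendix}

\subsection{Notation and Preliminary Results}\label{app:prelim}
The letter $C$ denotes a constant that depends only on $K$ and the reference process, and may change from line to line. Set $w(y)=1+|y|^2$ on $\Rd$, and $w=1$ on a compact manifold. In both cases $w$ is bounded on $K$ and has finite moments of all orders under $\m$.

\begin{proposition}\label{prop:kernel}
There is $t_0$, depending only on the reference process, such that for all $t\ge t_0$, $y\in M$ and $z\in K$,
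\begin{equation}\label{eq:kernel}
r_t(y,z)\le C\qquad\text{and}\qquad|\log r_t(y,z)|\le Ce^{-\lambda_1t}\,w(y).
\end{equation}
The same bounds hold with $R_t\rho(y)$ or $R_t\sigma(y)$ in place of $r_t(y,z)$.
\end{proposition}

\begin{proof}
On $\Rd$ take $t_0=1$. The last expression in \eqref{eq:mehler} gives the first bound, and the middle expression gives the second.

On a compact manifold, the functions $f_y=r_1(y,\cdot)-1$ have mean zero and are uniformly bounded. For $t\ge2$, the semigroup property and \eqref{eq:gap} give
\[
|r_t(y,z)-1|=\left|\langle f_y,R_{t-2}f_z\rangle_{L^2(\m)}\right|\le Ce^{-\lambda_1t}.
\]
Both bounds follow once the right side is at most $1/2$.

Finally, $R_t\rho(y)=\int r_t(y,z)\,\mu(dz)$ and $R_t\sigma(y)=\int r_t(y,z)\,\nu(dz)$ are averages of $r_t(y,\cdot)$ over $K$, so they inherit its upper and lower bounds.
\end{proof}

\begin{proposition}\label{prop:bridge}
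For $T\ge t_0$ there is a positive function $h$ on $K\times K$ such that
\[
\frac{dP^T}{dR^T}=\rho(x_0)\,\sigma(x_T)\,h(x_0,x_T)\qquad\text{and}\qquad|\log h|\le Ce^{-\lambda_1T}.
\]
\end{proposition}

\begin{proof}
Since $r_T>0$, the functions $R_Ta$ and $R_Tb$ are positive, so \eqref{eq:system} shows that $a$ and $b$ vanish a.e.\ outside $K$. By \eqref{eq:kernel}, the values of $r_T$ on $K\times K$ lie in $I=[e^{-\delta},e^{\delta}]$, where $\delta=Ce^{-\lambda_1T}$. Let $A=\int a\,d\m$ and $B=\int b\,d\m$. As $\iint a(x)b(z)r_T(x,z)\,\m(dx)\m(dz)=1$, we have $AB\in I$. For $x,z\in K$, the ratios $R_Tb(x)/B$ and $R_Ta(z)/A$ are averages of values of $r_T$ on $K\times K$, so they also lie in $I$. Hence
\[
h(x,z):=\frac1{R_Tb(x)\,R_Ta(z)}
\]
satisfies $|\log h|\le3\delta$, and $a(x)b(z)=\rho(x)\sigma(z)h(x,z)$ by \eqref{eq:system}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:ou} and \ref{thm:compact}}\label{app:main}
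Let $T\ge T_0:=2t_0$. Write $P=P^T$, $Q=Q^T$ and
\[
t=T/2,\qquad \varepsilon=e^{-\lambda_1t},\qquad (x,y,z)=(x_0,x_t,x_T),\qquad G=w(y)+w(\Phi(y)).
\]

\textbf{Step 1: The likelihood ratio.} By \eqref{eq:Q} and Proposition \ref{prop:bridge}, the measures $P$ and $Q$ are equivalent, $x,z\in K$ almost surely, and
\begin{equation}\label{eq:ell}
\ell:=\log\frac{dP}{dQ}=\log h(x,z)+\log r_t(y,z)-\log r_t(\Phi(y),z)+\log R_t\sigma(\Phi(y)).
\end{equation}
Bounding each term by Proposition \ref{prop:kernel} or \ref{prop:bridge} gives $|\ell|\le C\varepsilon G$.

\textbf{Step 2: Squaring.} By the mean value theorem, $0\le(e^\ell-1)\ell\le(e^\ell+1)\ell^2$. Therefore
\begin{equation}\label{eq:square}
H(Q|P)+H(P|Q)=\E_Q\big[(e^\ell-1)\ell\big]\le(\E_P+\E_Q)[\ell^2]\le C\varepsilon^2\,(\E_P+\E_Q)[G^2].
\end{equation}
Since $\varepsilon^2=e^{-\lambda_1T}$, it remains to bound the last expectation. On a compact manifold $G=2$, and Theorem \ref{thm:compact} is proved.

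\textbf{Step 3: The weight.} Under $R^T$, the triple $(x,y,z)$ has density $r_t(x,y)r_t(y,z)$ with respect to $\m^{\otimes3}$. Multiplying by \eqref{eq:Q} and integrating out $z$ and $x$ shows that $y$ has density $R_t\rho$ under $Q$. Under $P$ its density is
\[
\iint h(x,z)\,r_t(x,y)\,r_t(y,z)\,\mu(dx)\,\nu(dz)\le C\,R_t\rho(y),
\]
because $h\le C$ and $r_t(y,z)\le C$. So under both measures the law of $y$ is at most $CR_t^*\mu$, and by \eqref{eq:push} the law of $\Phi(y)$ is at most $CR_t^*\nu$. By Proposition \ref{prop:kernel}, each of these is at most $C\m$. Thus
\[
(\E_P+\E_Q)[G^2]\le C\int w^2\,d\m\le C,
\]
which proves Theorem \ref{thm:ou}. \qed

\subsection{Proof of Theorem \ref{thm:constant}}
Keep the notation of Section \ref{app:main}, and define
\[
k(y,z)=\sum_{i:\,\lambda_i=\lambda_1}\psi_i(y)\psi_i(z),\qquad u(y)=\int k(y,z)\,\nu(dz).
\]
Then $|u|\le Cw$, and the claimed limit is $\int u^2\,d\m$. Uniformly on compact subsets of $M^2$,
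\begin{equation}\label{eq:expand}
r_t=1+\varepsilon k+o(\varepsilon).
\end{equation}
On $\Rd$ this follows from \eqref{eq:mehler}, since $s=\varepsilon$ and $k(y,z)=\langle y,z\rangle$. On a compact manifold, let $\lambda'$ be the least eigenvalue above $\lambda_1$. By Cauchy-Schwarz, the terms of $r_t(y,z)=\sum_ie^{-\lambda_it}\psi_i(y)\psi_i(z)$ with $\lambda_i\ge\lambda'$ contribute at most $e^{-\lambda'(t-1)}\sup r_1=o(\varepsilon)$.

The densities $R_t\rho$ and $R_t\sigma$ are bounded by $C$ and tend to $1$ pointwise. Hence $R_t^*\mu$ and $R_t^*\nu$ converge to $\m$ weakly and with their second moments, which is to say in $\mathbb W_2$ \cite[Theorem 6.9]{Vil09}. As $\Phi$ is optimal, the distance from $y$ to $\Phi(y)$ tends to $0$ in $Q$-probability. The laws of both points are tight by Step 3, and $k$ and $u$ are continuous. Inserting \eqref{eq:expand} and $\log h=O(\varepsilon^2)$ into \eqref{eq:ell} therefore gives
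\[
\ell/\varepsilon=k(y,z)-k(\Phi(y),z)+u(\Phi(y))+o(1)=u(y)+o(1)
\]
in $Q$-probability. It follows that
\[
D:=\varepsilon^{-2}(e^\ell-1)\ell-u(y)^2\longrightarrow0\quad\text{in $Q$-probability.}
\]

Fix $N>0$. On $\{G\le N\}$, Step 1 bounds $D$ uniformly in $T$, so $\E_Q[\,|D|;G\le N]\to0$. On the complement, the estimates of Steps 2 and 3 give
\[
\E_Q[\,|D|;G>N]\le C(\E_P+\E_Q)[G^2;G>N]\le\frac CN\int w^3\,d\m .
\]
Since $N$ is arbitrary, $\E_Q[D]\to0$. By the identity in \eqref{eq:square} and dominated convergence,
\[
\varepsilon^{-2}\left(H(Q|P)+H(P|Q)\right)=\E_Q[D]+\int u^2\,R_t\rho\,d\m\longrightarrow\int u^2\,d\m .
\]
This proves the theorem. \qed

\end{document}
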